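\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A Short Proof of the Locally Robust Solution\\ for Discrete Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who evaluates a pricing policy from records of past offers
and purchases, and who knows only an interval for the purchase probability at
each price. Biggs, Gao, and Sun (2021) found, in closed form, the unbiased loss
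function with the smallest worst-case variance in this setting. Their proof
checks two systems of KKT conditions through a long matrix calculation. We give
a self-contained proof in three short steps. Subtracting adjacent columns of the
transition matrix shows that every unbiased loss is one fixed residual plus a
function of the offered price. Adding two rows shows that this function is
constant for the proposed solution. A single chain of inequalities then gives
optimality. The same steps yield the minimum variance estimator and its
equivalence to the doubly robust estimator. They also show that the optimal loss
is unique, and cover the boundary cases where the original formula is undefined.
\end{abstract}

\section{Introduction}

A firm that tailors prices to its customers would like to know what a new policy
will earn before deploying it. Its records usually show the price each customer
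was offered and whether a sale followed, but not what the customer was willing
to pay. \citet{biggs2021} treat such a record as a corrupted observation of the
valuation. The corruption is described by a known matrix $\bm T$, and each left
inverse of $\bm T$ gives an unbiased loss function for evaluating a policy.

These loss functions differ in variance, and which one is best depends on the
unknown demand. The main theorem of \citet{biggs2021}, their \textit{locally
robust solution}, identifies the left inverse that minimizes the largest
variance over a box of purchase probabilities. The answer is easy to describe:
move each purchase probability as near to $1/2$ as the box permits, and use the
weighted least squares inverse of $\bm T$ for the resulting distribution.

The original proof is much longer than this description suggests. It first
verifies KKT conditions, with a matrix of multipliers, for the minimization over
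left inverses. It then verifies a second KKT system for the maximization over
distributions, which requires expanding a gradient in triangular matrices and
factoring the resulting quadratic form. In this paper, we show that conditioning
on the offered price makes both calculations unnecessary. Our contributions are
as follows:

\begin{itemize}
\item We prove the theorem in full, for any number of prices and any box, and
for the matrix exactly as it was originally stated (Theorem~\ref{thm:main}). The
proof, in Appendix~\ref{app:main}, takes less than a page. It uses no
derivatives, multipliers, or minimax theorem, and it does not rely on the
minimum variance lemma of \citet{biggs2021} or on any other cited result.

\item We recover from the same three steps several results that originally had
separate proofs: the minimum variance estimator, its equivalence to the doubly
robust (DR) estimator, and the optimality of two inverse propensity estimators
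at extreme demand.

\item We obtain, with little extra work, the optimal value, the uniqueness of
the optimal loss, the solution for boxes where the matrix formula is undefined,
and the solution when demand is required to be nonincreasing in price.
\end{itemize}

\section{Related Literature}

Correcting a loss by inverting the label corruption is an idea from learning
with noisy labels \citep{natarajan2013,vanrooyen2015}. The closest work to ours
is \citet{biggs2021}. The model, the theorem, and the plan of proving it by
exhibiting a saddle point are all theirs, and the proof in their Appendices B
and C is the only earlier one we know of. What we supply is a different
verification of the saddle point. Other work on evaluating pricing policies
solves different optimization problems. \citet{elmachtoub2023} numerically
compute weights that minimize worst-case mean squared error, allowing for bias,
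and \citet{gunther2026} use Lagrange multipliers to find minimum variance
weights under a regression model.

The ideas behind our argument are familiar in causal inference and survey
sampling. \citet{robins1994} describe unbiased estimating functions as an
inverse propensity term plus an augmentation, and our first step is an
elementary finite counterpart of this description. Splitting the variance of the
DR estimator by conditioning on the action is standard
\citep{dudik2014,jiang2016}, and \citet{jiang2016} show that this estimator
attains a Cram\'er--Rao bound when its reward model is correct. In survey
sampling, the analogous objects are the lower bound of \citet{godambe1965} and
the generalized difference estimator of \citet{cassel1976}. Recently,
\citet{aronow2026} proved a minimax property of the difference estimator
centered at interval midpoints, also by using unbiasedness to fix one component
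of every estimator. Their intervals constrain fixed outcomes rather than
probabilities, and their bound is attained only under pairwise independent
sampling, which fails when exactly one of several prices is offered.

Finally, \citet{grunwald2004} show in great generality that, under regularity
conditions, the best action against a maximum entropy distribution is minimax.
The middle inequality in our third step is the instance of this principle for
squared error and a binary outcome. We prove it directly.

\section{Problem Formulation}

\subsection{Valuations, Observational Data, and Assumptions}

We use the model of \citet{biggs2021} and condition throughout on the features
$X$ of a customer. Prices lie on a ladder $p_1<\dots<p_m$. The valuation $V$
lies in $\{p_0,p_1,\dots,p_m\}$, where $p_0<p_1$ represents a customer who never
buys. A known historical policy $\pi_0$ offers the price $p_J$, and we observe
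the index $J$ and the purchase decision $Y=\ind{p_J\le V}$. We write
$w_j=\pi_0(p_j|X)$, so that $\sum_j w_j=1$.

\begin{assumption}[Ignorability]
Given $X$, the offered price is independent of $V$.
\end{assumption}

\begin{assumption}[Overlap]
$w_j>0$ for $j=1,\dots,m$.
\end{assumption}

We index vectors in $\mathbb R^{2m}$ by the outcomes
$(j,y)\in\{1,\dots,m\}\times\{0,1\}$, and identify a vector $\bm g$ with the
random variable $g(J,Y)$. We write $\E_f$ and $\Var_f$ for the mean and variance
when $(J,Y)$ has distribution $\bm f$. A prime denotes the transpose.

\begin{definition}[Transition matrix]
The matrix $\bm T\in\mathbb R^{2m\times(m+1)}$ has entries
\begin{equation}\label{eq:T}
T_{(j,1),k}=w_j\ind{j\le k},\qquad T_{(j,0),k}=w_j\ind{j>k},
\qquad k=0,\dots,m.
\end{equation}
\end{definition}

Column $k$ is the distribution of $(J,Y)$ given $V=p_k$. The matrix has full
column rank, because row $(1,0)$ of $\bm{Tx}$ determines $x_0$ and row $(j,1)$
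determines $x_j+\dots+x_m$.

\subsection{Loss Estimation with Observed Data}

A policy $\pi$ applied to a customer with valuation $p_k$ has loss, or negative
expected revenue, $l_k=-\sum_{j=1}^{k}p_j\pi(p_j|X)$. Let
\[
\bm l=(l_0,\dots,l_m)',\qquad a_j=l_j-l_{j-1}\quad(j=1,\dots,m).
\]
For the pricing loss, $l_0=0$ and $a_j=-p_j\pi(p_j|X)$. Our theorems hold for
every $\bm l\in\mathbb R^{m+1}$.

\begin{definition}[Unbiased loss function]
A matrix $\bm R\in\mathbb R^{(m+1)\times 2m}$ is \textit{feasible} if
$\bm{RT}=\bm I$. Its loss function is $\bm g=\bm R'\bm l$.
\end{definition}

Feasibility gives $\bm T'\bm g=\bm l$, which says that $g(J,Y)$ has mean $l_k$
when $V=p_k$:
\begin{equation}\label{eq:unbiased}
\sum_{j=1}^m w_j\,g(j,\ind{j\le k})=l_k,\qquad k=0,\dots,m.
\end{equation}

\section{Locally Robust Estimator}

Suppose the probability of recording a sale at price $p_j$ is known only to lie
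between $b_j$ and $u_j$, where $0\le b_j\le u_j\le w_j$. The seller selects a
feasible matrix, and an adversary responds with a distribution that respects
these bounds.

\begin{definition}[Locally robust formulation]
Let
\[
\mathcal U=\{\bm f\in\mathbb R^{2m}:\ b_j\le f(j,1)\le u_j,\ \
f(j,1)+f(j,0)=w_j\ \text{ for all } j\}.
\]
The problem is
\begin{equation}\label{eq:minimax}
\min_{\bm R:\,\bm{RT}=\bm I}\ \max_{\bm f\in\mathcal U}\ \Var_f(\bm R'\bm l),
\qquad\text{where}\quad
\Var_f(\bm R'\bm l)=\bm l'\bm R\,(\diag(\bm f)-\bm f\bm f')\,\bm R'\bm l.
\end{equation}
\end{definition}

Under $\bm f\in\mathcal U$, a customer who is offered $p_j$ buys with
probability $q_j=f(j,1)/w_j$. Let $s_j$ be the point of $[b_j/w_j,\,u_j/w_j]$
nearest to $1/2$, and set
\begin{equation}\label{eq:frob}
f^{rob}(j,1)=w_js_j,\qquad f^{rob}(j,0)=w_j(1-s_j),\qquad
\bm D=\diag(\bm f^{rob}).
\end{equation}
Thus $\bm f^{rob}\in\mathcal U$, and $f^{rob}(j,1)$ equals $b_j$ if
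$b_j\ge w_j/2$, equals $u_j$ if $u_j\le w_j/2$, and equals $w_j/2$ otherwise.
The formula of \citet{biggs2021} contains $\bm D^{-1}$, so it presupposes that
$u_j>0$ and $b_j<w_j$ for all $j$. Theorem~\ref{thm:dr} treats the remaining
cases.

\begin{theorem}[Locally robust solution; \citealp{biggs2021}]\label{thm:main}
Whenever $\bm D$ is invertible, problem \eqref{eq:minimax} is solved by
\begin{equation}\label{eq:Rrob}
\bm R^{rob}=(\bm T'\bm D^{-1}\bm T)^{-1}\bm T'\bm D^{-1}.
\end{equation}
More precisely, let $z^{rob}=\sum_{j=1}^m a_j^2s_j(1-s_j)/w_j$. Then for every
$\bm f\in\mathcal U$ and every feasible $\bm R$,
\begin{equation}\label{eq:saddle}
\Var_f\big((\bm R^{rob})'\bm l\big)\ \le\ z^{rob}\ \le\
\Var_{f^{rob}}(\bm R'\bm l).
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It rests on the observation
that unbiasedness fixes the gap between the loss for a sale and the loss for no
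sale at each price. Every unbiased loss is therefore the residual
$a_J(Y-s_J)/w_J$ plus a function of $J$. Under $\bm f^{rob}$ these two terms are
uncorrelated, so the second can only add variance, and for $\bm R^{rob}$ it is
constant. The adversary, for its part, cannot raise the second moment of the
residual, since any permitted change in $q_j$ favors an outcome that is at least
as close to $s_j$ as the other one.

The widest and the narrowest boxes give two further results of
\citet{biggs2021}.

\begin{corollary}[Robust solution]
If $b_j=0$ and $u_j=w_j$ for all $j$, then \eqref{eq:Rrob} with $s_j=1/2$ solves
\eqref{eq:minimax}, and the optimal value is $\sum_j a_j^2/(4w_j)$.
\end{corollary}

\begin{corollary}[Minimum variance estimator]\label{cor:mv}
Let $\bm f$ have positive entries with $f(j,1)+f(j,0)=w_j$ for all $j$. Then
$(\bm T'\diag(\bm f)^{-1}\bm T)^{-1}\bm T'\diag(\bm f)^{-1}$ minimizes
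$\Var_f(\bm R'\bm l)$ over feasible $\bm R$.
\end{corollary}

Corollary~\ref{cor:mv} is the case $b_j=u_j=f(j,1)$. In the original
development it is proved first and then used in the proof of the theorem.

\section{Relationship to Off-Policy Evaluation Algorithms}

\subsection{Connection to Doubly Robust Estimators}

The proof of Theorem~\ref{thm:main} determines the optimal loss up to an
additive constant. Evaluating that constant leads to the following family, which
involves no matrix inverse.

\begin{definition}[Doubly robust matrix]
For any $\bm s\in[0,1]^m$, let $\bm R(\bm s)$ be the matrix such that, for all
$\bm l\in\mathbb R^{m+1}$,
\begin{equation}\label{eq:dr}
[\bm R(\bm s)'\bm l](j,y)=l_0+\sum_{i=1}^m a_is_i+\frac{a_j}{w_j}(y-s_j).
\end{equation}
\end{definition}

The right-hand side is linear in $\bm l$, so this defines a unique matrix. For
the pricing loss, it is the negative of the DR revenue estimate with demand
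model $\bm s$, namely
\[
\sum_{i=1}^m\pi(p_i|X)\,p_is_i
+\frac{\pi(p_J|X)}{\pi_0(p_J|X)}\,(p_JY-p_Js_J).
\]

\begin{theorem}[Doubly robust form of the solution]\label{thm:dr}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\bm s\in[0,1]^m$, the matrix $\bm R(\bm s)$ is feasible.
\item For every $\bm s\in(0,1)^m$, it equals the matrix obtained from $\bm s$ by
\eqref{eq:frob} and \eqref{eq:Rrob}.
\item Given any bounds $0\le b_j\le u_j\le w_j$, let $s_j$ be the point of
$[b_j/w_j,\,u_j/w_j]$ nearest to $1/2$. Then \eqref{eq:saddle} holds with
$\bm R(\bm s)$ in place of $\bm R^{rob}$, and a feasible $\bm R$ solves
\eqref{eq:minimax} if and only if $\bm R'\bm l=\bm R(\bm s)'\bm l$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dr}. Part (ii) is the DR equivalence theorem
of \citet{biggs2021}, which they establish by a separate block matrix
calculation.

\begin{example}[Two prices]
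Let $(p_1,p_2)=(1,2)$ and let both $\pi$ and $\pi_0$ be uniform, so that
$\bm l=(0,-0.5,-1.5)'$. Suppose $q_1\in[0.6,0.9]$ and $q_2\in[0.2,0.6]$. Then
$\bm s=(0.6,0.5)$, and the optimal loss \eqref{eq:dr} is
\[
h(1,y)=-0.8-(y-0.6),\qquad h(2,y)=-0.8-2(y-0.5).
\]
Its variance is at most $\E_f[(h(J,Y)+0.8)^2]=0.62-0.1(q_1-0.6)\le0.62$ on the
whole box. At $\bm q=\bm s$, no unbiased loss has variance below $z^{rob}=0.62$.
\end{example}

\subsection{Connection to Inverse Propensity Score Estimators}

For the pricing loss, \eqref{eq:dr} with $\bm s=(0,\dots,0)$ is $a_JY/w_J$, the
negative of the inverse propensity score (IPS) estimator. With
$\bm s=(1,\dots,1)$ it is $\sum_i a_i-a_J(1-Y)/w_J$, the negative of the
complementary estimator (CIPS) of \citet{biggs2021}. Taking $b_j=u_j=0$ or
$b_j=u_j=w_j$ for all $j$ in Theorem~\ref{thm:dr}(iii) recovers their findings
that IPS has minimum variance when no customer buys, and CIPS when every
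customer does.

\subsection{An Alternative when Demand Is Monotone}

A distribution in $\mathcal U$ is a mixture of the columns of $\bm T$ exactly
when $q_1\ge\dots\ge q_m$. Neither \eqref{eq:minimax} nor our proof imposes this
condition, but a seller may wish to. It is enough to tighten the box.

\begin{corollary}[Monotone demand]
Suppose $\mathcal U^{\downarrow}=\{\bm f\in\mathcal U: q_1\ge\dots\ge q_m\}$ is
nonempty. Let
\[
\beta_j=\max_{i\ge j}\frac{b_i}{w_i},\qquad
\gamma_j=\min_{i\le j}\frac{u_i}{w_i},\qquad
s_j=\max\{\beta_j,\min\{1/2,\gamma_j\}\}.
\]
Then $\bm R(\bm s)$ solves \eqref{eq:minimax} with $\mathcal U^{\downarrow}$ in
place of $\mathcal U$.
\end{corollary}

\begin{proof}
The box $\beta_j\le q_j\le\gamma_j$ contains $\mathcal U^{\downarrow}$ and is
contained in $\mathcal U$. Theorem~\ref{thm:dr}(iii), applied to this box, gives
\eqref{eq:saddle} for $\bm R(\bm s)$ and all $\bm f\in\mathcal U^{\downarrow}$.
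Both $\beta_j$ and $\gamma_j$ are nonincreasing in $j$, and hence so is $s_j$.
Thus the corresponding $\bm f^{rob}$ lies in $\mathcal U^{\downarrow}$, and
\eqref{eq:saddle} gives optimality.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the locally robust solution of \citet{biggs2021} follows from
two features of the transition matrix. Adjacent columns differ at a single
price, and the two rows belonging to a price add up to a constant row. These
features also explain why the weighted least squares inverse is the DR
estimator, and they allow the optimal loss to be computed in $O(m)$ operations
per customer.

Our argument uses exact unbiasedness and a known historical policy to fix the
residual. It would be interesting to know whether a comparably simple solution
exists when the propensity scores are also uncertain, or when some bias is
accepted in return for a smaller worst-case mean squared error.

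\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $\bm T$ has full column rank and $\bm D$ is positive definite,
$\bm R^{rob}$ is well defined, and $\bm R^{rob}\bm T=\bm I$. Define the residual
\[
N(j,y)=\frac{a_j}{w_j}(y-s_j).
\]

\noindent\textit{Step 1: subtract adjacent columns.}
Let $\bm R$ be feasible and $\bm g=\bm R'\bm l$. Subtracting consecutive
equations in \eqref{eq:unbiased} gives $w_j\,(g(j,1)-g(j,0))=a_j$ for each $j$.
Therefore
\begin{equation}\label{eq:split}
g(j,y)=c_j+N(j,y),\qquad\text{where}\quad c_j=s_j\,g(j,1)+(1-s_j)\,g(j,0).
\end{equation}

\noindent\textit{Step 2: add two rows.}
The loss $\bm h=(\bm R^{rob})'\bm l$ satisfies $\bm{Dh}=\bm{Tx}$, where
$\bm x=(\bm T'\bm D^{-1}\bm T)^{-1}\bm l$. Add rows $(j,1)$ and $(j,0)$ of this
equation and divide by $w_j$. By \eqref{eq:T} and \eqref{eq:frob},
\[
s_j\,h(j,1)+(1-s_j)\,h(j,0)=x_0+\dots+x_m.
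\]
The right-hand side does not depend on $j$. By \eqref{eq:split} applied to
$\bm h$, the loss $\bm h$ is $N$ plus a constant.

\medskip
\noindent\textit{Step 3: compare variances.}
For every $\bm f\in\mathcal U$, and $\bm g$ as in Step 1,
\begin{equation}\label{eq:chain}
\Var_f(\bm h)\ \le\ \E_f[N^2]\ \le\ \E_{f^{rob}}[N^2]\ \le\
\E_{f^{rob}}[N^2]+\Var_{f^{rob}}(c_J)\ =\ \Var_{f^{rob}}(\bm g).
\end{equation}
The first inequality follows from Step 2. The final equality follows from
\eqref{eq:split}, because $\E_{f^{rob}}[N\,|\,J]=0$. For the second inequality,
the identity $(y-s_j)^2=s_j^2+(1-2s_j)y$ for $y\in\{0,1\}$ gives
\[
\E_f[N^2]=\sum_{j=1}^m\frac{a_j^2}{w_j}\big(s_j^2+(1-2s_j)\,q_j\big).
\]
Each term is maximized over its interval at $q_j=s_j$: if $s_j<1/2$ then $s_j$
is the right endpoint, if $s_j>1/2$ it is the left endpoint, and if $s_j=1/2$
the term is constant. The maximum is $\E_{f^{rob}}[N^2]=z^{rob}$, so
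\eqref{eq:chain} proves \eqref{eq:saddle}.

Since $\bm f^{rob}\in\mathcal U$, every feasible matrix has worst-case variance
at least $z^{rob}$, while that of $\bm R^{rob}$ is at most $z^{rob}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

\begin{proof}
(i) Since $\sum_j w_j=1$, entry $k$ of $\bm T'\bm R(\bm s)'\bm l$ is
\[
l_0+\sum_{i=1}^m a_is_i+\sum_{j=1}^m a_j\big(\ind{j\le k}-s_j\big)
=l_0+\sum_{j=1}^k a_j=l_k.
\]
This holds for all $\bm l$, so $\bm R(\bm s)\bm T=\bm I$.

(ii) If the loss of a feasible matrix has the form $c+N$ with $c$ constant, then
\eqref{eq:unbiased} at $k=0$ reads $c-\sum_j a_js_j=l_0$, so the loss is
\eqref{eq:dr}. Steps 1 and 2 of Appendix~\ref{app:main} are valid for any
$\bm s\in(0,1)^m$, and show that the loss of the matrix \eqref{eq:Rrob} has this
form for every $\bm l$. Hence the two matrices are equal.

(iii) Steps 1 and 3 do not use $\bm D^{-1}$, and the conclusion of Step 2 holds
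for $\bm h=\bm R(\bm s)'\bm l$ by definition. So \eqref{eq:chain} and
\eqref{eq:saddle} hold for this loss, and it is optimal with value $z^{rob}$.
Conversely, if $\bm R$ is optimal, then $\Var_{f^{rob}}(\bm R'\bm l)\le z^{rob}$,
and \eqref{eq:chain} forces $\Var_{f^{rob}}(c_J)=0$. As every $w_j$ is positive,
the $c_j$ are all equal. The first sentence of (ii), which holds for any
$\bm s\in[0,1]^m$, now gives $\bm R'\bm l=\bm R(\bm s)'\bm l$.
\end{proof}

\end{document}
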